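# Gathering Many Independent Items of Information Under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information sources charge for their answers and are slow to give them. Etzioni, Hanks, Jiang, Karp, Madani and Waarts asked how queries should be scheduled so as to balance money against time. They gave constant-factor algorithms for one question and for $m$ statistically identical questions. We treat the general problem: $n$ sources have arbitrary prices and delays, and source $i$ answers question $j$ with an arbitrary probability $p_{ij}$, all these events being independent.

We show that it is nearly optimal to give each question its own fixed timetable. Suppose that some adaptive schedule answers all questions by time $\tau$ with probability $1-\delta$ at expected cost $D$. For every fixed $\varepsilon>0$ we construct timetables that meet the *same* deadline with probability $1-(1+\varepsilon)\delta$ at expected cost $O(\log(2mn/\delta))\,D$. The running time is polynomial in the input length and $1/\delta$. For fixed $\delta$ the ratio is optimal up to a constant unless P = NP. We also match the expected completion time of any schedule within $1+\varepsilon$ at $O(\log 2mn)$ times its expected cost. Finally, we obtain a logarithmic approximation for multistage stochastic set cover with independent Markovian demands and any number of stages.

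## 1. Introduction

An agent that gathers information from paid services usually needs many facts at once, such as the prices of a list of products. One query can ask for all of them, but sources differ in what they are likely to know, what they charge and how long they take. Waiting for one reply before sending the next query saves money, while sending queries together saves time. Etzioni et al. [6] formalized this trade-off as the *information access problem*.

For $m$ questions, they proved that a single fixed timetable is within a constant factor of optimal, provided that each source has the same success probability, bounded away from 1, on every question. Without this symmetry a fixed timetable can overspend by a factor $\Omega(m)$. The right next query depends on which of $2^m$ sets of questions remains unanswered. Under a deadline, slow sources must also be started before it is known whether they will be needed. This paper asks how much of this contingent planning is really necessary.

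There are $n$ sources and $m$ questions. Source $i$ has *dollar cost* $d_i\ge 0$ and *execution time* $t_i>0$. It answers question $j$ with probability $p_{ij}$, and we write $q_{ij}=1-p_{ij}$. These $mn$ events are independent. Each source can be queried once, and any number of queries may run in parallel. A question is *open* at time $t$ if no reply received by time $t$ has answered it. A *schedule* may be adaptive and randomized: its decisions at time $t$ may depend on all replies received by time $t$.

In the *deadline model* we are given $\tau$ and $\delta\in(0,1)$. A schedule *misses* if some question is open at time $\tau$. We write $\mathrm{OPT}$ for the infimum of the expected dollar cost over schedules that miss with probability at most $\delta$. In the *cost model* of [6], a schedule must continue until all questions are answered or all sources have replied. There we care about both its expected completion time and its expected dollar cost.

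Our schedules are *separable*. Each question has a fixed timetable of requests and follows it for as long as it is open. A source is queried the first time it is requested. No question looks at the state of any other.

### 1.1 Our Results

Throughout, $\varepsilon>0$ is fixed and hidden constants may depend on it.

Our main result concerns the deadline model (Theorem 2.2). In time polynomial in the input length and $1/\delta$, we construct a separable schedule that misses with probability at most $(1+\varepsilon)\delta$ and has expected dollar cost $O(\log(2mn/\delta))\cdot\mathrm{OPT}$. The deadline is not relaxed, and the ratio does not depend on the range of the costs, times or probabilities. When all $t_i$ are equal, we thus compete with the best $r$-round schedule using $r$ rounds, for every $r$.

In the cost model we match the expected completion time of any schedule within $1+\varepsilon$, at $O(\log 2mn)$ times its expected dollar cost (Theorem 3.1). For identical questions this is incomparable with the constant factor that [6] obtains for the sum of the two costs.

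The method also applies to multistage stochastic set cover in which the demands follow independent, explicitly given Markov chains (Theorem 3.2). We obtain a logarithmic ratio in time polynomial in the number of stages.

For fixed $\delta$, the ratio in the deadline model is optimal up to a constant unless P = NP. Even with unlimited computation, separable schedules can lose $\Omega(\log n/\log\log n)$. If the answers of a source may be correlated, they can lose $\Omega(\sqrt m)$ (Theorem 4.1).

The proof rests on one observation. Because the questions are independent, the decision to query a given source can depend strongly on only a few of them. Those few can afford to pay for the source themselves. The remaining queries look, to each question, like a random background, which we replace by one common set of sources queried at time 0.

### 1.2 Related Work

If time is ignored, our problem is a case of stochastic set cover [8], which has an $O(\log m)$-approximation [12]. Agarwal, Assadi and Khanna [1] and Ghuge, Gupta and Nagarajan [7] limit the number of rounds and compare with the fully adaptive optimum. With $r$ rounds the loss is about $m^{1/r}$, and a logarithmic ratio needs about $\log m$ rounds. These results allow correlation within a source, which ours do not. However, they give no polylogarithmic ratio against a schedule with the same short deadline, and they do not treat unequal delays.

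Batched search for a single item is studied in [5, 14]. Wang [16] considers heterogeneous oracles under a deadline, with an approximation scheme for two batches and one item, and a greedy guarantee for one batch and many items. We know of no earlier polylogarithmic ratio for many questions against the adaptive optimum with the same deadline.

The closest structural results are on universal set cover. Grandoni et al. [9] and Gupta, Kehne and Levin [10] show that a fixed map from elements to sets is $O(\log mn)$-competitive for independent demands. The division into a common purchase and individual purchases comes from that work, and Lemma 2.5 plays the role of the counting argument in [9]. In their setting the purchases are reliable and immediate, and do not affect what is observed. Multistage set cover with arbitrary correlations is treated in [3, 15], in time exponential in the number of stages.

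Our greedy rule uses capped weights, as in smooth boosting [2]. The dynamic program in subsection 2.4 uses rounding in the manner of [11].

## 2. The Deadline Model

### 2.1 Separable Schedules

A *timetable* $\sigma$ assigns each source a start time in $[0,\infty]$, where $\infty$ means never. Let

$$Q_j(\sigma,t)=\prod_{i:\ \sigma(i)+t_i\le t}q_{ij}.$$

For a set $F$ of sources, let $d(F)=\sum_{i\in F}d_i$ and $Q_j(F)=\prod_{i\in F}q_{ij}$. We say that $\sigma$ *starts* $F$ if $\sigma(i)=0$ for all $i\in F$. Its *private cost* for question $j$ is then

$$c_j(\sigma,F)=\sum_{i\notin F,\ \sigma(i)<\infty}d_i\,Q_j(\sigma,\sigma(i)).$$

In the separable schedule $(\sigma_1,\dots,\sigma_m)$, question $j$ requests source $i$ at time $\sigma_j(i)$ if it is open at that time.

**Lemma 2.1** *Suppose that every $\sigma_j$ starts $F$. Then the expected dollar cost is at most $d(F)+\sum_jc_j(\sigma_j,F)$. The probability that some question is open at time $t$ is at most $1-\prod_j(1-Q_j(\sigma_j,t))$.*

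**Proof.** If $j$ is open at time $t$, then all its requests up to time $t$ have been honored, on time or earlier. Hence every source with $\sigma_j(i)+t_i\le t$ has failed on $j$. This event has probability $Q_j(\sigma_j,t)$, and these events are independent for different $j$. Charge each query outside $F$ to an open question that requested it. ■

**Theorem 2.2** *Fix $\varepsilon>0$. Suppose that some schedule misses with probability at most $\delta$. In deterministic time polynomial in the input length and $1/\delta$, one can construct a separable schedule with miss probability at most $(1+\varepsilon)\delta$ and expected dollar cost $O(\log(2mn/\delta))\cdot\mathrm{OPT}$. Both guarantees hold for the upper bounds of Lemma 2.1.*

We take $\varepsilon\le 1/100$ and prove the theorem with $1+11\varepsilon$ in place of $1+\varepsilon$. We may assume $(1+11\varepsilon)\delta<1$, since otherwise the empty schedule suffices. Logarithms and exponentials are evaluated to polynomially many bits. The slack in our inequalities absorbs the errors, which we do not track.

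### 2.2 The Greedy Schedule

The algorithm is given a budget $D>0$. Its analysis assumes a schedule $\pi$ with expected dollar cost at most $D$ and miss probability at most $\delta$. Set

$$L=\ln\frac{mn}{\varepsilon\delta}.$$

Delete all sources with $t_i>\tau$ or $d_i>D/(\varepsilon\delta)$. We let $\pi$ skip the former, stop at time $\tau$, and also stop when it would query one of the latter. By Markov's inequality it now misses with probability at most $(1+\varepsilon)\delta$. Call a source *cheap* if $d_i\le D/n$.

**The Shortlists** Choose a *hazard* $h_{ij}\ge0$, an integer multiple of $\varepsilon/(2n)$, such that

$$\min\{L,-\ln q_{ij}\}-\varepsilon/n\ \le\ h_{ij}\ \le\ \min\{L,-\ln q_{ij}\}.$$

For each $j$, divide the sources that are not cheap and have $h_{ij}>0$ into *classes* according to $\lfloor\log_2d_i\rfloor$ and $\lfloor\log_2h_{ij}\rfloor$. There are $O(L^2)$ classes. From each class take sources in order of increasing $t_i$, until their total hazard reaches $14L$ or the class is exhausted. The sources taken form the *shortlist* of $j$. Since $p_{ij}\le h_{ij}+\varepsilon/n$, there is a number $\Gamma=O(L^3)$, with $\Gamma\ge1$, that bounds both $\sum_ih_{ij}$ and $\sum_ip_{ij}$ over every shortlist.

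Let $\omega_{ij}=\sqrt L$ if $i$ is on the shortlist of $j$, and $\omega_{ij}=1$ otherwise. The *weighted cost* $c^*_j(\sigma,F)$ is the sum defining $c_j(\sigma,F)$ with its $i$th term multiplied by $\omega_{ij}$.

**The Menus** The following lemma is proved in subsection 2.4.

**Lemma 2.3** *Given $j$ and a set $F$ containing the cheap sources, one can construct a list of timetables that start $F$, called the menu, in time polynomial in the input length and $1/\delta$. The menu includes the timetable that queries only $F$. For every $\sigma$ that starts $F$, it contains a timetable $\sigma^\circ$ with*

$$c_j(\sigma^\circ,F)=O(c_j^*(\sigma,F)),\qquad Q_j(\sigma^\circ,\tau)\le e^{3\varepsilon}\max\{Q_j(\sigma,\tau),e^{-L}\}.$$

**The Algorithm** Let $\varphi(x)=-\ln(1-x)$ and $W=\varphi((1+8\varepsilon)\delta)$. Let $B=CLD$, where $C$ is a sufficiently large constant. The *score* of a timetable $\sigma$ for question $j$ is

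$$\frac{\varphi(Q_j(\sigma,\tau))}{W}+\frac{c_j(\sigma,F)}{B}.$$

The algorithm is shown in Figure 1.

> 1. Let $F$ be the set of cheap sources.
> 2. For each $j$, let $\sigma_j$ be a timetable of least score among the menu for $(j,F)$ and the previous $\sigma_j$, if any, modified to start $F$. Let $v_j$ be its score.
> 3. If $\sum_jv_j\le1+2\varepsilon$, output $(\sigma_1,\dots,\sigma_m)$.
> 4. Let $\kappa_j=v_j/(1+2\varepsilon)$. Choose $\lambda>0$ so that the weights $w_j=\min\{\kappa_j,\lambda Q_j(F)\}$ sum to 1.
> 5. If no source lies outside $F$, give up. Otherwise add to $F$ a source $i\notin F$ maximizing $\sum_jw_jp_{ij}/d_i$, and return to step 2.

*Figure 1: Construction of the greedy schedule.*

Moving a source to time 0 and adding it to $F$ cannot increase a score, so each $v_j$ is nonincreasing. Also $v_j\le\varphi(Q_j(F))/W$. In particular $Q_j(F)=0$ implies $\kappa_j=0$. Since $\sum_j\kappa_j>1$ in step 4, a suitable $\lambda$ exists.

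### 2.3 Analysis of the Greedy Schedule

There are three steps. First we extract from $\pi$ a failure target for each question. Next we show that each question can either reach its target at a small private cost, or would gain much from the sources that $\pi$ often queries. Finally we show that the second alternative makes the greedy choice efficient.

#### 2.3.1 Each Question Has Its Own Failure Target

We generate the replies as follows. Draw independent variables $U_1,\dots,U_m$, uniform on $(0,1)$. Process replies one at a time, and keep $j$ open as long as $U_j$ is at most the product of the $q_{ij}$ over the replies processed so far. Given the past, the $U_j$ of the open questions are independent and uniform below these products. Thus source $i$ answers each open $j$ independently with probability $p_{ij}$, as required. What a reply says about a question already answered is decided by separate coins, which we count among the coins of $\pi$.

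The *shadow timetable* $\hat\sigma_j$ records the queries that $\pi$ makes if $j$ is never answered, with the other $U$'s and all coins unchanged. (If this history becomes impossible, $\pi$ stops.) It is independent of $U_j$. The real run agrees with the shadow run while $j$ is open. Therefore:

- $j$ is open at time $\tau$ if and only if $U_j\le Z_j:=Q_j(\hat\sigma_j,\tau)$;
- if $\hat\sigma_j(i)<\infty$ and $U_j\le Q_j(\hat\sigma_j,\hat\sigma_j(i))$, then $\pi$ queries $i$.

Let $\gamma=\varepsilon^2/3$, and let $x_j$ be the least number with $\Pr[Z_j\le x_j]\ge\gamma$. Then $\Pr[Z_j<x_j]\le\gamma$.

**Lemma 2.4** $\ 1-\prod_j(1-x_j)\le(1+\varepsilon)^2\delta$.

**Proof.** Write $\delta_1=(1+\varepsilon)\delta$ and $f(\alpha)=1-\prod_j(1-\alpha x_j)$ for $0\le\alpha\le1$. This is the probability that $U_j\le\alpha x_j$ for some $j$. In that event either $\pi$ misses, or $Z_j<U_j\le\alpha x_j$ for some $j$. Since $Z_j$ and $U_j$ are independent,

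$$f(\alpha)\le\delta_1+\gamma\sum_j\alpha x_j\le\delta_1+\gamma\,\varphi(f(\alpha)).$$

If the lemma fails, continuity gives an $\alpha$ with $f(\alpha)=(1+\varepsilon)\delta_1$. This value is at most $1-\varepsilon$, so $\varphi(f(\alpha))\le f(\alpha)/\varepsilon$. We get $\varepsilon\delta_1\le\gamma(1+\varepsilon)\delta_1/\varepsilon$, which is false. ■

#### 2.3.2 Few Questions Can Influence the Same Query

**Lemma 2.5** *Let $X_1,\dots,X_m$ be independent random variables, let $A$ be an event of probability $y$, and let $g_j=\Pr[A\mid X_j]$. For $0<\beta\le1$,*

$$\sum_j\mathbf E\,(g_j-2y-\beta)^+\le y\,(1+\ln(1/\beta)).$$

**Proof.** The events $g_j>2y+\beta$ are independent. Let $N$ be the number that occur, and let $\mu=\mathbf EN$. The left side equals $\mathbf E[N\mathbf 1_A]-(2y+\beta)\mu$. Put $k=1+2\mu+\ln(1/\beta)$. Conditioning on each event in turn, and using $\mathbf Ee^N\le e^{(e-1)\mu}$, gives

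$$\mathbf E[N\mathbf 1_{N>k}]\le\mu\Pr[N>k-1]\le\mu e^{(e-1)\mu-(k-1)}\le\beta\mu.$$

Hence $\mathbf E[N\mathbf 1_A]\le ky+\beta\mu$, and the claim follows. ■

Let $y_i$ be the probability that $\pi$ queries source $i$, so that $\sum_id_iy_i\le D$. Let $\theta=\varepsilon\gamma/24$.

**Lemma 2.6** *There are numbers $\bar v_j\ge0$ with $\sum_j\bar v_j\le1+\varepsilon$ and the following property. For every $j$ and every $F$ containing the cheap sources, either*

$$\sum_{i\notin F}y_ip_{ij}>\theta,\tag{1}$$

*or the menu for $(j,F)$ contains a timetable of score at most $\bar v_j$.*

**Proof.** Let $R_{ij}=Q_j(\hat\sigma_j,\hat\sigma_j(i))$ if $\hat\sigma_j(i)<\infty$, and $R_{ij}=0$ otherwise. Let $g_{ij}(u)$ be the probability that $\pi$ queries $i$, given $U_j=u$. By the second property of shadow timetables, $g_{ij}(u)\ge\Pr[R_{ij}>u]$.

Put $\beta_{ij}=\theta/\Gamma$ if $i$ is on the shortlist of $j$, and $\beta_{ij}=\theta/n$ otherwise. Let $r_{ij}\ge0$ be the least number with $\Pr[R_{ij}>r_{ij}]\le4y_i+2\beta_{ij}$. In a realization of $\hat\sigma_j$, call $i$ *discarded* if $R_{ij}>r_{ij}$, and *kept* otherwise. For $u<r_{ij}$ we have $\Pr[R_{ij}>u]>4y_i+2\beta_{ij}$. Therefore

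$$\mathbf E[R_{ij}\mathbf 1_{i\text{ kept}}]\le\int_0^{r_{ij}}\Pr[R_{ij}>u]\,du\le2\,\mathbf E\,(g_{ij}(U_j)-2y_i-\beta_{ij})^+.$$

Define $V_j=\sum_i\omega_{ij}d_i\,\mathbf E[R_{ij}\mathbf 1_{i\text{ kept}}]$. For each source, apply Lemma 2.5 once with each of the two values of $\beta$. This yields

$$\sum_jV_j\le2D\Big[1+\ln\frac n\theta+\sqrt L\Big(1+\ln\frac\Gamma\theta\Big)\Big]=O(LD).\tag{2}$$

The last step uses $\ln\Gamma=O(\log L)$. This is why shortlisted sources can bear the weight $\sqrt L$.

Now fix $j$ and $F$ for which (1) fails. Let $Y$ be the sum of $p_{ij}$ over the discarded sources outside $F$. Then

$$\mathbf EY\le4\theta+2\sum_i\beta_{ij}p_{ij}\le8\theta=\varepsilon\gamma/3.$$

Since $\Pr[Z_j\le x_j]\ge\gamma$, two applications of Markov's inequality give a realization of $\hat\sigma_j$ with

$$Z_j\le x_j,\qquad Y\le\varepsilon,\qquad\sum_{i\text{ kept}}\omega_{ij}d_iR_{ij}\le3V_j/\gamma.$$

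Form $\sigma$ from this realization by starting $F$ at time 0 and deleting the discarded sources outside $F$. The deleted sources have $\prod q_{ij}\ge1-Y\ge1-\varepsilon$. Hence $Q_j(\sigma,t)\le Q_j(\hat\sigma_j,t)/(1-\varepsilon)$ for all $t$. By Lemma 2.3, the menu contains a timetable with private cost at most $C'V_j$, for a constant $C'$, and with failure probability at time $\tau$ at most

$$z_j=e^{3\varepsilon}\Big(\frac{x_j}{1-\varepsilon}+e^{-L}\Big).$$

Set $\bar v_j=\varphi(z_j)/W+C'V_j/B$, which does not depend on $F$. By Lemma 2.4, $x_j\le z_j<1$. Therefore

$$1-\prod_j(1-z_j)=\sum_jz_j\prod_{k<j}(1-z_k)\le\sum_jz_j\prod_{k<j}(1-x_k)\le\frac{e^{3\varepsilon}}{1-\varepsilon}\big((1+\varepsilon)^2+\varepsilon\big)\delta\le(1+8\varepsilon)\delta.$$

That is, $\sum_j\varphi(z_j)\le W$. By (2), $\sum_jC'V_j\le\varepsilon B$ once $C$ is large enough. ■

#### 2.3.3 The Common Set is Cheap

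**Lemma 2.7** *The algorithm does not give up, and its final set satisfies $d(F)=O(LD)$.*

**Proof.** Consider step 5. By Lemma 2.6, the questions that violate (1) have total weight at most $(1+\varepsilon)/(1+2\varepsilon)$. The others thus have total weight at least $\varepsilon/2$, so

$$\sum_{i\notin F}y_i\sum_jw_jp_{ij}\ge\varepsilon\theta/2.$$

In particular some source lies outside $F$. Since $\sum_id_iy_i\le D$, the chosen source satisfies

$$d_i\le\frac{2D}{\varepsilon\theta}\sum_jw_jp_{ij}.\tag{3}$$

Define the potential $\Psi=\sum_{j:w_j>0}w_j\ln(Q_j(F)/w_j)$. It is at most the entropy of $w$, and hence at most $\ln m$. We also have $w_j\le2Q_j(F)/\delta$. This is clear if $Q_j(F)\ge1/2$, and otherwise it follows from $w_j\le\varphi(Q_j(F))/W$. Hence $\Psi\ge\ln(\delta/2)$.

Suppose that source $i$ is added and step 4 is reached again. Use primes for the new values. Since $\kappa'_j\le\kappa_j$, the support of $w'$ is contained in that of $w$, and

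$$\Psi'-\Psi=\sum_{j:w_j>0}(w'_j-w_j)\ln\frac{\lambda Q_j(F)}{w_j}+\sum_{j:w'_j>0}w'_j\ln\frac{w_jq_{ij}}{w'_j}.$$

Here $F$ and $\lambda$ have their old values, and $\lambda$ may be inserted because both vectors sum to 1. In the first sum each logarithm is nonnegative, and it is positive only if $w_j=\kappa_j\ge w'_j$. So the first sum is at most 0. By Jensen's inequality the second is at most $\ln\sum_jw_jq_{ij}\le-\sum_jw_jp_{ij}$.

Thus the quantities $\sum_jw_jp_{ij}$ add up to at most $\ln(2m/\delta)$ over all additions but the last, which contributes at most 1. Now apply (3), and add $D$ for the cheap sources. ■

**Proof of Theorem 2.2.** Every output of the algorithm satisfies $\sum_j\varphi(Q_j(\sigma_j,\tau))\le(1+2\varepsilon)W$. Its miss probability is therefore at most

$$1-e^{-(1+2\varepsilon)W}\le(1+2\varepsilon)(1+8\varepsilon)\delta\le(1+11\varepsilon)\delta.$$

Its private costs sum to at most $(1+2\varepsilon)B$. If $D>\mathrm{OPT}$, then by Lemma 2.7 there is an output, and its total cost is $O(LD)$.

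It remains to choose $D$. If querying the free sources at time 0 misses with probability at most $(1+\varepsilon)\delta$, we do that. Otherwise every feasible schedule pays for some source with probability at least $\varepsilon\delta$. Then $\mathrm{OPT}$ lies between $\varepsilon\delta$ times the least positive $d_i$ and $\sum_id_i$. We try all powers of two from the lower bound to twice the upper bound, and return the output whose cost bound in Lemma 2.1 is least. ■

### 2.4 Efficient Construction of the Menus

We prove Lemma 2.3. Fix $j$ and $F$, and drop the index $j$. Let $H(\sigma,t)$ be the total hazard of the sources with $\sigma(i)+t_i\le t$. Then

$$\min\{L,-\ln Q(\sigma,t)\}-\varepsilon\le H(\sigma,t)\le-\ln Q(\sigma,t).\tag{4}$$

If $F$ has total hazard at least $L-\varepsilon$, the timetable that queries only $F$ suffices. So assume otherwise.

The *charge* of a query $i\notin F$ in a timetable $\sigma$ is $d_ie^{-H(\sigma,\sigma(i))}$. By (4), the total charge is at least the private cost. We transform an arbitrary $\sigma$ three times, until its start times come from a short list, and then apply dynamic programming. The sources of $F$ stay at time 0 throughout.

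**Bounding the Total Hazard** Delete the queries outside $F$ that have hazard 0 or complete after $\tau$. Sort the remaining queries outside $F$ by start time. Keep the shortest prefix that brings the total hazard, including that of $F$, to $L-\varepsilon$. If there is no such prefix, keep them all.

The result $\sigma^{(1)}$ has total hazard less than $2L$, and

$$H(\sigma^{(1)},\tau)\ge\min\{L,-\ln Q(\sigma,\tau)\}-\varepsilon.$$

At the start of a kept query, only $F$ and earlier queries in the prefix can have contributed hazard. So $H$ is unchanged there and is less than $L-\varepsilon$. By (4), the charge $b_i$ of the query in $\sigma^{(1)}$ is at most $e^\varepsilon d_iQ(\sigma,\sigma(i))$.

**Reducing the Number of Start Times** Let $\rho=\frac12\ln L$. For each shortlisted query outside $F$, round the value of $H(\sigma^{(1)},\cdot)$ at its start down to a multiple of $\rho$. Move the query to the first time at which $H(\sigma^{(1)},\cdot)$ reaches that multiple. These queries now use at most $L/\rho+1$ start times. Measured against $H(\sigma^{(1)},\cdot)$, their charges grow by a factor of at most $e^\rho=\sqrt L$.

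Sort the other queries outside $F$ by completion time, and cut them into *blocks*. With $G_0=\varepsilon/2$, block $k$ is the shortest next run whose total hazard $G_k$ is at least $2G_{k-1}$. A remainder too small to form a block is left over. There are $O(\log L)$ blocks.

Let $i_k$ minimize $b_i/h_i$ in block $k$. Choose a *bundle* of shortlisted sources from the class of $i_k$, with total hazard between $4G_k$ and $6G_k$, that are used neither by $\sigma^{(1)}$ nor by earlier bundles. Such a bundle exists for the following reasons:

- since $i_k$ is not shortlisted, the shortlisted part of its class has hazard at least $14L$;
- $\sigma^{(1)}$ uses less than $2L$ of this, and $\sum_k6G_k<12L$;
- each source in the class has hazard less than $2h_{i_k}\le2G_k$.

Start bundle $k$ at time $\sigma^{(1)}(i_k)$. It completes no later than $i_k$ does. Each of its sources has $d_i/h_i\le4d_{i_k}/h_{i_k}$. So, measured against $H(\sigma^{(1)},\cdot)$, its charge is at most 24 times that of block $k$. Delete the blocks and the remainder, and call the resulting timetable $\sigma^{(2)}$.

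We claim that $H(\sigma^{(2)},t)\ge H(\sigma^{(1)},t)-\varepsilon$ for all $t$. Suppose that exactly $k$ blocks are complete at time $t$ in $\sigma^{(1)}$. If $k=0$, the deleted queries have delivered less than $2G_0=\varepsilon$. If $k\ge1$, they have delivered less than $G_1+\dots+G_k+2G_k\le4G_k$, and bundle $k$ has made up for this.

Hence $\sigma^{(2)}$ has total charge $O(c^*(\sigma,F))$ and total hazard less than $14L$. It uses only $F$ and the shortlist. Its start times $0=s_1<s_2<\cdots$ number at most $K$, for a fixed $K=O(L/\log L)$.

**Restricting the Start Times** Sort the union of $F$ and the shortlist by execution time. Cut it greedily into consecutive groups, each of which is a single source or has total hazard at most $\varepsilon/K$. There are $O(K\Gamma)$ groups. Let $\bar t_i$ be the largest execution time in the group of $i$.

Set $s'_1=0$. For $k>1$, let $s'_k$ be the largest number not exceeding $s_k$ that is either 0 or of the form $s'_l+\bar t_i$ with $l<k$. Obtain $\sigma^{(3)}$ by moving the queries at each $s_k$ to $s'_k$. No query is delayed, so $H(\sigma^{(3)},\tau)\ge H(\sigma^{(2)},\tau)$. Moreover,

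$$H(\sigma^{(3)},s'_k)\ge H(\sigma^{(2)},s_k)-\varepsilon.$$

To see this, consider a query $i$ that starts at $s_l$ and completes by $s_k$. If $s_l+\bar t_i\le s_k$, then $s'_l+\bar t_i\le s'_k$, and the query is counted on the left. Otherwise $t_i\le s_k-s_l<\bar t_i$. For a given $l$, all such sources lie in one group, which has more than one member. They therefore have total hazard at most $\varepsilon/K$.

So the total charge of $\sigma^{(3)}$ is still $O(c^*(\sigma,F))$. Given its predecessors, each $s'_k$ has $O(K^2\Gamma)=L^{O(1)}$ possible values. There are thus only $L^{O(K)}=e^{O(L)}$ possible sequences $(s'_k)$, and they do not depend on $\sigma$.

**The Dynamic Program** Enumerate these sequences, together with all integer vectors $(a_k)$ with $0\le a_k\le14L$. This gives $e^{O(L)}$ cases. An *assignment* gives each source outside $F$ an index $k$, or omits it. Its *nominal price* is the sum of $d_ie^{-a_k}$ over the assigned sources. Its *profile* is the vector of hazards that it delivers by the times $s'_1,s'_2,\dots$ and $\tau$.

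Let $\xi=\varepsilon/(14L\lceil\log_2 2n\rceil)$. Call two profiles *similar* if they have the same zero coordinates and their other coordinates have the same values of $\lfloor\log_{1+\xi}(\cdot)\rfloor$. Nonzero coordinates lie between $\varepsilon/(2n)$ and $nL$, so there are $L^{O(K)}=e^{O(L)}$ similarity classes.

Place the sources outside $F$ at the leaves of a balanced binary tree. A leaf stores all assignments of its source. An internal node combines all pairs of assignments stored at its children, and keeps one of least nominal price in each similarity class. By induction, for every assignment of the sources below a node of height $\ell$, the node stores one that is no more expensive and whose profile is coordinatewise at least $(1+\xi)^{-\ell}$ times as large. The menu consists of the timetables stored at the root in all the cases, together with the timetable that queries only $F$.

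Take the case given by $\sigma^{(3)}$ and $a_k=\lfloor H(\sigma^{(3)},s'_k)\rfloor$. The nominal price of $\sigma^{(3)}$ is at most $e$ times its charge. The root stores a timetable $\sigma^\circ$ that is no more expensive and loses at most $\varepsilon$ in each coordinate, since the coordinates are below $14L$. In particular $H(\sigma^\circ,s'_k)\ge a_k-\varepsilon$. Thus the private cost of $\sigma^\circ$ is at most $e^\varepsilon$ times its nominal price, which is $O(c^*(\sigma,F))$. Also

$$H(\sigma^\circ,\tau)\ge\min\{L,-\ln Q(\sigma,\tau)\}-3\varepsilon,$$

which by (4) gives the required failure probability. Since $e^L=mn/(\varepsilon\delta)$, the running time is polynomial. ■

## 3. Other Models

### 3.1 The Cost Model

**Theorem 3.1** *Fix $\varepsilon>0$. Suppose we are given $\bar T,\bar D>0$ such that some schedule in the cost model has expected completion time at most $\bar T$ and expected dollar cost at most $\bar D$. In polynomial time one can construct a separable schedule with expected completion time at most $(1+\varepsilon)\bar T$ and expected dollar cost $O(\log 2mn)\,\bar D$.*

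**Proof.** Scale so that $\bar T=\bar D=1$, and let $1/\varepsilon$ be an integer that is at least 100. It suffices to achieve expected time $1+O(\varepsilon)$, with an absolute constant. Let $\pi$ be the given schedule. Let $M$ be the larger of its completion time and $\varepsilon$ times its dollar cost, so that $\mathbf EM\le1+\varepsilon$.

If $\sum_id_i\le\varepsilon^{-4}$, query everything at time 0. Otherwise $\pi$ queries all sources with probability at most $\varepsilon^4$. We build several separable schedules and merge them, keeping the earliest request of each question for each source. Merging does not increase any $Q_j(\sigma_j,t)$, and the cost bounds of Lemma 2.1 at most add.

*Early requests.* For $k=1,\dots,\varepsilon^{-3}$, the schedule $\pi$ misses the deadline $k\varepsilon$ with probability at most $\Pr[M>k\varepsilon]+\varepsilon^4$. Apply Theorem 2.2 to this deadline, for each feasible $\delta<1$ that is a positive multiple of $\varepsilon^3$. Keep the output with the least $\delta$ among those whose cost bound is within the guarantee for $\mathrm{OPT}\le1$. If there is none, keep the empty schedule. The total cost is $O(\log2mn)$, and

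$$1-\prod_j(1-Q_j(\sigma_j,k\varepsilon))\le(1+\varepsilon)\big(\Pr[M>k\varepsilon]+2\varepsilon^3\big).\tag{5}$$

*Late requests.* Let $b$ run through the values $(1+\varepsilon)^l/(4\varepsilon^2)$, $l\ge0$. Stop at the first value for which all $t_i\le b$ and $\sum_id_i\le b/\varepsilon$. At time $\varepsilon b$, question $j$ requests a set $S_{j,b}$. For the last $b$ this is the set of all sources.

For any other $b$, the set $S_{j,b}$ consists of sources with $t_i\le b$ and costs at most $2b/\varepsilon$. It is chosen so that $Q_j(S_{j,b})\le Q_j(S)$ for every set $S$ of such sources with $d(S)\le b/\varepsilon$. A knapsack dynamic program finds it, after the costs are rounded down to multiples of $b/(\varepsilon n)$.

If $b$ is not last and $M\le b$, then $\pi$ has answered all questions using such a set $S$. In the representation of subsection 2.3.1, this forces $U_j>Q_j(S_{j,b})$ for all $j$. Hence

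$$1-\prod_j(1-Q_j(\sigma_j,(1+\varepsilon)b))\le\Pr[M>b].\tag{6}$$

For the last $b$, our schedule is certain to finish by time $(1+\varepsilon)b$.

Let $T$ be our completion time. For $\varepsilon\le t\le\varepsilon^{-2}$, (5) gives $\Pr[T>t]\le(1+\varepsilon)(\Pr[M>t-\varepsilon]+2\varepsilon^3)$. For larger $t$, (6) gives $\Pr[T>t]\le\Pr[M>t/(1+\varepsilon)^2]$. When these bounds are integrated, the ranges of $M$ overlap on an interval of length $O(1/\varepsilon)$, on which the tail of $M$ is $O(\varepsilon^2)$. Hence $\mathbf ET\le1+O(\varepsilon)$.

The late requests cost at most $\sum_b(2b/\varepsilon)\sum_jQ_j(\sigma_j,\varepsilon b)$. We use the fact that $\sum_jx_j\le2P$ whenever $1-\prod_j(1-x_j)\le P\le1/2$. There are $O(1)$ values of $b$ with $\varepsilon b<\varepsilon^{-2}$. They satisfy $\varepsilon b\ge25$, so by (5) the inner sum is at most 1. For larger $b$, (6) bounds the inner sum by $2\Pr[M>\varepsilon b/2]$. Since the values of $b$ grow geometrically, the total is $O(1+\mathbf EM)=O(1)$. ■

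### 3.2 Multistage Set Cover

There are $m$ elements and $n$ *offers*. Offer $i$ is a set $S_i$ that can be bought for $d_i$ in stage $k_i$. A set available in several stages counts as several offers, and every element lies in some offer. Each element follows its own explicitly given finite Markov chain, whose final state determines whether the element must be covered. The chains are independent of each other and of the purchases. In each stage the buyer sees all chains up to that stage. It must cover the required elements with probability 1.

**Theorem 3.2** *In this model one can compute a policy whose expected cost is at most $8\ln m+2\ln n+13$ times the optimum. The running time is polynomial in the input length, for any number of stages.*

**Proof.** Let $v_j$ be the optimal expected cost when $j$ is the only element. This is an optimal stopping problem, solved by backward induction. Run the greedy set cover algorithm on the offers, together with a singleton $\{j\}$ of cost $v_j$ for each $j$. Buy the chosen offers unconditionally. Each element whose singleton is chosen follows its own optimal policy.

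The standard analysis [4] divides the cost of the greedy cover into shares $\alpha_j\ge0$. These satisfy $\alpha_j\le v_j$ for all $j$, and $\sum_{j\in S_i}\alpha_j\le(1+\ln m)d_i$ for all $i$. Let an optimal policy buy offer $i$ with probability $y_i$, and put $D=\sum_id_iy_i$. The elements with $\sum_{i:j\in S_i}y_i\ge1/8$ have total share at most $8(1+\ln m)D$.

Consider any other element $j$. Let $g_{ij}$ be the probability that offer $i$ is bought, given the trajectory of $j$. By independence, $g_{ij}$ depends only on that trajectory up to stage $k_i$. Put $z_{ij}=(g_{ij}-2y_i-\frac1{4n})^+$. On a trajectory that requires $j$ to be covered, $\sum_{i:j\in S_i}g_{ij}\ge1$, and so $\sum_{i:j\in S_i}z_{ij}\ge1/2$.

Element $j$ can therefore act alone as follows. Draw $\zeta$ uniformly from $(0,1/2]$. Go through the offers containing $j$ in stage order, and buy the one at which the running sum of the $z_{ij}$ first reaches $\zeta$. This shows that $v_j\le2\sum_id_i\mathbf Ez_{ij}$. By Lemma 2.5, these elements have total share at most $2(1+\ln4n)D\le(2\ln n+5)D$. ■

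## 4. Lower Bounds

The instances in (b), (c) and (d) below are variants of constructions in [8], [9] and [1], respectively.

**Theorem 4.1** *Let $\delta=1/10$, and allow the schedules below to miss with probability $1/4$.*

*(a) Unless P = NP, there is a constant $c>0$ such that no polynomial-time algorithm always finds a separable schedule of cost at most $c\log(mn)\cdot\mathrm{OPT}$.*

*(b) On some instances, every schedule that follows a single timetable until all questions are answered costs $\Omega(m)\cdot\mathrm{OPT}$.*

*(c) On some instances, every separable schedule costs $\Omega(\log n/\log\log n)\cdot\mathrm{OPT}$.*

*(d) If the answers of one source may be correlated, then on some instances every separable schedule costs $\Omega(\sqrt m)\cdot\mathrm{OPT}$.*

**Proof.** All execution times are 1. For (a), take $\tau=1$ and $p_{ij}\in\{0,1\}$. The schedule must then buy a set cover at time 0, and $\mathrm{OPT}$ is at most the cost of a minimum cover. Set cover is NP-hard to approximate within a constant times the logarithm of the instance size [13].

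In the other parts $\tau=2$, so only queries made by time 1 matter. There is one free source, which fails on a random set $O$ of questions. Every other source costs 1 and answers a fixed set of questions. Querying the free source and then covering $O$ will give $\mathrm{OPT}\le1$. In a separable schedule, the paid sources queried by time 1 form a set $F\cup\bigcup_{j\in O}R_j$, for fixed sets $F$ and $R_j$.

(b) Each question lies in $O$ independently with probability $1/m$, and has its own paid source. Any $m/2$ questions meet $O$ with probability greater than $1/3$. So the timetable must list at least $m/2$ paid sources by time 1. Either $m/2$ paid sources start at time 0, or with probability greater than $1/3$ some question is open at time 1 and all the listed sources are bought.

(c) Let $m=k^2$, and let each question lie in $O$ independently with probability $1/(10k)$. There is a paid source for every set of $k$ questions, so $k=\Omega(\log n/\log\log n)$. We have $|O|\le k$ with probability at least $9/10$.

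Suppose that a separable schedule has expected cost $C\le k/1000$. Call $j$ *self-served* if $R_j$ contains a source that answers $j$, and assign $j$ to one such source. A source with $a\le k$ assigned questions is queried with probability at least $a/(20k)$. So at most $20kC\le k^2/50$ questions are self-served.

For any other question, being answered by a paid source is independent of lying in $O$. The expected number of these questions that lie in $O$ and are answered is thus at most $kC/(10k)\le k/10^4$. But with probability $1-o(1)$, at least $k/20$ of them lie in $O$. The schedule therefore succeeds with probability at most $1/500+o(1)$.

(d) The questions are the $k^2$ points of an affine plane of order $k$. The paid sources are its $k^2+k$ lines, and $O$ is a uniformly random line. Suppose that the expected cost is less than $k/4$. Then with probability at least $1/2$ the schedule succeeds using fewer than $k$ lines, which requires buying $O$ itself. Thus at least half of the lines lie in $F$ or in some $R_j$. Each of these is queried with probability at least $1/k$. The expected cost then exceeds $k/2$, a contradiction. ■
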